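# τ-Ratio Fair Clustering with Multiple Attributes – Approximation under Quota Slack and Hardness for Three or More Attributes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In τ-ratio fair clustering, each of $k$ clusters must receive a quota of every protected group. We study this problem with Δ protected attributes, so that groups overlap. Suppose a cluster may miss an ε fraction of each quota, plus 2Δ points. For fixed ε and Δ, we give a polynomial-time constant-factor approximation on feasible instances, for any number of clusters and groups. The factor is polynomial in $1/\varepsilon$ for at most two attributes and $\Delta^{O(1/\varepsilon)}$ otherwise. The algorithm also respects individual fairness radii up to a factor $O(1/\varepsilon)$. For three or more attributes and small ε, we prove that a factor $\Delta^{\Omega(1/\varepsilon)}$ is necessary for $k$-median and $k$-means in general metrics, unless P = NP.

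**KEYWORDS:** Clustering; Fairness; Multiple Protected Attributes; Approximation Algorithms

## 1 INTRODUCTION

A company that divides its staff among $k$ branches may want every branch to have a minimum number of women, of older employees and of members of each ethnic group. One employee counts towards several of these requirements. Moving her to repair one shortage can therefore create several others. The company may also want every employee to live near some branch.

Chierichetti et al. [6] introduced group fairness in clustering through `Balance`. Bera et al. [3] generalized it to bounds on the proportion of each group in a cluster. They allow overlapping groups and obtain a constant approximation with additive violation $O(\Delta)$; see [5] for recent progress on $k$-means. Proportions do not control cluster sizes, so Gupta et al. [11, 12] proposed τ-ratio fairness, which gives every cluster a fixed fraction of every group. They study one attribute and state a ratio exponential in $k$. They leave two directions open: multiple attributes, and group fairness combined with individual fairness.

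There are two obstacles. First, one cannot keep the centers of a vanilla clustering, as [3] does, because every center must now be filled. Take one group with $n-1$ points at 0 and one point at 1, with $k=2$ and $\tau=1/2$. A fair assignment to the vanilla centers has $k$-median cost $n/2-1$, while the optimum is 1. Second, existing ways to choose constrained centers do not cover this case. Coreset methods take time exponential in $k$ [2]. The methods for capacitated $k$-median with slack [7, 8, 15] handle one constraint per cluster, where a flow repairs any shortage.

This paper addresses both directions, allowing a slack ε in the quotas and comparing with the exactly fair optimum.

- **Algorithm (Theorem 1).** On feasible instances we return exactly $k$ clusters that miss at most an ε fraction of each quota, plus 2Δ points. The ratio is $\mathrm{poly}(1/\varepsilon)$ for $\Delta\le2$ and $\Delta^{O(1/\varepsilon)}$ for $\Delta\ge3$. Individual fairness radii, in the sense of Jung et al. [13], hold up to a factor $O(1/\varepsilon)$. The time is polynomial for fixed ε.
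- **Hardness (Theorem 2).** For $\Delta\ge3$, small ε and any fixed $L_p$ objective with integer $p$, a ratio of $\Delta^{\Omega(1/\varepsilon)}$ is NP-hard in general metrics. Additive slack cannot replace ε: with three attributes, some polynomial ratio remains NP-hard even if each quota may be missed by $n^{0.99}$ points. Hence the theorem of [3] has no analogue for τ-ratio fairness, unless P = NP.

To our knowledge, no polynomial-time constant-factor guarantee was known for overlapping quotas and unbounded $k$, even with slack. An earlier combination of group and individual fairness [1] concerns proportions and randomized assignments.

Our rounding follows the framework of Li [15] and Demirci and Li [8]: filtering as in [4], Kruskal components, local configurations and round-or-cut. Local problems with penalties also appear in Dai and Li [7]. The main new parts are the repair of overlapping quotas (Lemmas 1 and 2), its use across components (Lemma 6), and the lower bound.

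## 2 THE MODEL

Let $X$ be a multiset of $n$ points in a metric space with distance $d$. Distances within $X$ are rational and given. Each value $a$ of each of Δ attributes defines a group $X_a$ of size $n_a$. The algorithm uses only that each point lies in at most Δ groups. Given $0\le\tau_a\le1/k$, the *quota* of group $a$ is $Q_a=\tau_an_a$.

A clustering consists of $k\le n$ centers $C$, which may coincide, and an assignment $\phi$ of points to them. For an integer $p\ge1$ its cost is
$$L_p=\Big(\sum_{j\in X}d(j,\phi(j))^p\Big)^{1/p}.$$
Thus $p=1$ is $k$-median and $p=2$ is $k$-means. A clustering is *τ-ratio fair* if every cluster has at least $Q_a$ points of every group $a$. It is *ε-fair* if every cluster has at least $(1-\varepsilon)Q_a$.

Each point also has a radius $\delta_j\in[0,\infty]$, and *individual fairness* requires $d(j,C)\le\delta_j$. As in [13], this concerns the nearest center, which need not be the assigned one. An instance is *feasible* if some clustering is both τ-ratio fair and individually fair. OPT is the least cost of such a clustering.

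For a vector $z$ indexed by points, write $z(A)=\sum_{j\in A}z_j$. We first show that the net effect of an exchange of points can be reproduced approximately by a small part of the exchange. For $0<\eta\le1/2$, put
$$K=1/\eta\quad\text{if }\Delta\le2,\qquad K=(2/\eta)\,\Delta^{2/\eta}\quad\text{if }\Delta\ge3.$$

**Lemma 1.** *Let $\pi\in\mathbb R^X$ and $e_a=\pi(X_a)$. There is $t\in[0,1]^X$ such that $\sum_jt_j|\pi_j|\le K\sum_a|e_a|$ and, for every $a$,*
$$\Big|\sum_{j\in X_a}t_j\pi_j-e_a\Big|\le\eta\sum_{j\in X_a}|\pi_j|.$$

*Proof.* We construct an odd function $g$ with $|\lambda-g(\lambda)|\le K$ such that any at most Δ reals satisfy
$$\sum_ig(\lambda_i)\le\Big(\sum_i\lambda_i-1\Big)^++\eta S,\qquad S=\sum_i|\lambda_i|.\tag{1}$$

For $\Delta\le2$, take $g(\lambda)=\operatorname{sign}(\lambda)(|\lambda|-1/\eta)^+$. If $S\le1/\eta$, the left side of (1) is zero. Otherwise $\eta S>1$. Since $g$ is nondecreasing and 1-Lipschitz, $g(\lambda_1)-g(-\lambda_2)\le(\lambda_1+\lambda_2)^+$, which gives (1).

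For $\Delta\ge3$, take $g(\lambda)=\lambda\psi(|\lambda|)$, where $\psi(x)$ is $\frac\eta2\log_\Delta\frac{\eta x}2$ truncated to $[0,1]$. Then $g(\lambda)=\lambda$ for $|\lambda|\ge K$. If $S\le2/\eta$, the left side of (1) is zero. Otherwise it is at most
$$\psi(S)\sum_i\lambda_i+\frac\eta2\sum_i|\lambda_i|\log_\Delta\frac S{|\lambda_i|}\le\Big(\sum_i\lambda_i\Big)^++\frac{\eta S}2,$$
because a distribution on Δ outcomes has entropy at most $\log\Delta$. As $\eta S/2>1$, (1) follows.

Now minimize $\sum_jt_j|\pi_j|$ subject to the group constraints. This linear program is feasible, by taking $t=1$. By duality, its value is the maximum over λ of
$$\sum_a\lambda_ae_a-\sum_j|\pi_j|\Big[\Big(\operatorname{sign}(\pi_j)\sum_{a:j\in X_a}\lambda_a-1\Big)^++\eta\sum_{a:j\in X_a}|\lambda_a|\Big].$$
By (1), the subtracted sum is at least $\sum_j\pi_j\sum_{a:j\in X_a}g(\lambda_a)=\sum_ag(\lambda_a)e_a$. The value is therefore at most $K\sum_a|e_a|$. ∎

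**Lemma 2 (Repair).** *Let $q_v>0$ have sum $Y$, and let $Q'_a\ge0$. Let a pool $w\in\mathbb R_+^X$ satisfy $w(X_a)\ge YQ'_a$ for all $a$. Let vectors $z_v\ge0$ satisfy $\sum_vz_v\le w$, with total deficit*
$$E=\sum_{v,a}\big(q_vQ'_a-z_v(X_a)\big)^+.$$
*Then there are $z'_v\ge0$ with $\sum_vz'_v\le w$ and $z'_v(X_a)\ge(1-2\eta)q_vQ'_a$ for all $v,a$. Their gained mass $\sum_{v,j}(z'_{vj}-z_{vj})^+$ is at most $(1+\Delta K)E$.*

*Proof.* Regard the $z_v$ as disjoint parts of the pool, splitting points into finitely many pieces as needed. For each $a$, first mark $\min\{z_v(X_a),q_vQ'_a\}$ mass of $X_a$ inside each $z_v$. Then mark further mass of $X_a$, anywhere in the pool, until the total is $YQ'_a$. From now on a piece counts for $a$ only if it is marked for $a$.

Let $F$ consist of all pieces marked in a second step. Its mass is at most $E$. Let $\tilde z_v$ be $z_v$ with $F$ removed. Its count for $a$ is $q_vQ'_a-\omega_{va}$ with $\omega_{va}\ge0$. The count of $F$ for $a$ is $\sum_v\omega_{va}$, so $\sum_{v,a}\omega_{va}\le\Delta E$.

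Give each $v$ the fraction $q_v/Y$ of $F$. For each pair $\{v,v'\}$, consider the exchange in which $v$ receives the signed vector
$$\pi=(q_v\tilde z_{v'}-q_{v'}\tilde z_v)/Y$$
and $v'$ receives $-\pi$. Executing all exchanges in full would give $v$ exactly $q_vQ'_a$ of every group. The net effect of one exchange is $e_a=(q_{v'}\omega_{va}-q_v\omega_{v'a})/Y$. The sum of $|e_a|$ over all pairs and groups is thus at most $\Delta E$.

Execute only the part of each exchange given by Lemma 1. No piece is given away more than once in total, and the mass moved is at most $K\Delta E$. The error for $v$ and $a$ is at most $\eta\sum_{v'}2q_vq_{v'}Q'_a/Y\le2\eta q_vQ'_a$. ∎

## 3 PROPOSED ALGORITHM: FRAQ

We now give the **F**air **R**ounding **A**lgorithm for **Q**uotas (FRAQ).

**Theorem 1.** *Let $0<\varepsilon<1$. On a feasible instance, FRAQ runs in deterministic time $n^{O(1/\varepsilon)}$ times a polynomial in $p$ and the input length. It returns exactly $k$ clusters such that:*

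1. *every cluster has at least $(1-\varepsilon)Q_a-2\Delta$ points of every group $a$;*
2. *$d(j,C)\le O(1/\varepsilon)\,\delta_j$ for every point $j$;*
3. *the cost is at most $O(\varepsilon^{-1-5/p})\,\mathrm{OPT}$ if $\Delta\le2$, and at most $O(1/\varepsilon)\,\Delta^{O(1/(\varepsilon p))}\,\mathrm{OPT}$ if $\Delta\ge3$.*

*All hidden constants are absolute.*

If every positive quota is at least $4\Delta/\varepsilon$, running FRAQ with $\varepsilon/2$ gives an ε-fair clustering. Throughout this section, $\ell=\lceil4/\varepsilon\rceil$ and $\eta=1/\ell$. The terms used in the algorithms are defined below.

**Algorithm 1: FRAQ**
```
for each budget B do
    Run the ellipsoid method on the points of P of cost at most B.
    At each such point (x, y):
        build the sites and blocks
        if (x, y) lies outside P_J for some block J then
            pass a separating inequality to the ellipsoid method
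        else
            C ← ChooseCenters(x, y)
            solve and round the assignment LP for C; end this run
return the cheapest clustering found
```

**Algorithm 2: ChooseCenters$(x,y)$**
```
if there is only one block then
    return the centers of its cheapest configuration
Arrange the blocks in lists.
for each distinct outcome (T_J) of the rounding do
    take a local solution of least price for every (J, T_J)
return the centers of the outcome with least total price
```

### 3.1 Relaxation, sites and blocks

The polytope $P$ has variables $y_c$ and $x_{cj}$ for $c,j\in X$, with constraints
$$\sum_cy_c=k,\quad\sum_cx_{cj}=1,\quad0\le x_{cj}\le y_c,\quad x_c(X_a)\ge Q_ay_c,\quad\sum_{c:\,d(c,j)\le2\delta_j}y_c\ge1.$$
The cost of a point of $P$ is $\sum x_{cj}d(c,j)^p$. Moving each optimal center to its nearest data point at most doubles its distance to every data point. So $P$ has an integer point of cost $B^*\le(2\,\mathrm{OPT})^p$. Fix $(x,y)\in P$ of cost at most $B$.

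**Sites.** Let $r_j$ be the least radius of a closed ball around $j$ with $y$-mass at least $1/2$. Then $r_j\le2\delta_j$ and $r_j^p\le2\sum_cx_{cj}d(c,j)^p$. Scan the points by increasing $r_j$, and make $j$ a *site* if no earlier site lies within $2r_j$. Every $j$ then has a site within $2r_j\le4\delta_j$.

Partition $X$ into the Voronoi cells $U_v$ of the sites. Set $\bar y_v=y(U_v)$ and $\bar x_v=\sum_{c\in U_v}x_c$. The cell $U_v$ contains the ball of radius $r_v$ around $v$, so $\bar y_v\ge1/2$. For $c\in U_v$ and any $j$,
$$d(v,j)\le2d(c,j)+2r_j.\tag{2}$$
It follows that $\Phi:=\sum_{v,j}\bar x_{vj}d(v,j)^p\le6^pB$.

**Blocks.** Run Kruskal's algorithm on the sites. Among the components that appear, consider the singletons and those of $\bar y$-mass at most ℓ. The maximal ones are the *blocks*. They partition the sites, and each has at most $2\ell$ sites. For a block $J$, write $y_J=\bar y(J)$ and $u_J=\sum_{v\in J}\bar x_v$.

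Let $P_J$ be the convex hull of the points $(x',y')\in P$ for which $y'(U_v)$ is an integer for all $v\in J$. It contains every integer point of $P$. We may assume $(x,y)\in P_J$ for every block, since otherwise Algorithm 1 returns a cut.

For each $J$ we thus obtain a random *configuration*. It consists of integers $\nu_v\ge0$ and vectors $z_v\ge0$ for $v\in J$, with
$$\mathbb E\nu_v=\bar y_v,\qquad\mathbb Ez_v=\bar x_v,\qquad\sum_{v\in J}z_{vj}\le1,\qquad z_v(X_a)\ge\nu_vQ_a,$$
and $z_v=0$ whenever $\nu_v=0$. We read it as opening $\nu_v$ centers at $v$. By (2) and the last constraint of $P$:

$(\ast)$ for every $(x',y')\in P$ and every $j$, some site $v$ within $8\delta_j$ of $j$ has $y'(U_v)>0$.

If there is only one block, some configuration is a fractional assignment to $k$ centers of cost at most Φ. It meets all quotas, and all radii up to a factor 8, so we go directly to Section 3.4. From now on assume there are at least two blocks.

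**Lists.** Let $s_J$ be the distance from $J$ to the nearest site outside $J$. Let $N_J$ be the set of sites within $2\ell s_J$ of $J$, and let $R_J=23\ell s_J$. Scan the blocks by increasing $s_J$. If $N_J$ meets $N_{J_0}$ for an earlier *root* $J_0$, append $J$ to the list of one such root. Otherwise $J$ becomes a root and starts its own list. Define
$$F_J=\sum_{v\in J}\sum_j\bar x_{vj}d(v,j)^p+R_J^p\sum_ju_{Jj}(1-u_{Jj}).$$

**Lemma 3.** *(a) $\bar y(N_J)\ge\ell$. (b) Each site of $J$ is within $20\ell s_J$ of every site of $J$, of an earlier block in its list, or of $N_{J_0}$ for its root $J_0$. (c) $\sum_JF_J\le(47\ell)^p\Phi$.*

*Proof.* Kruskal's algorithm merges $J$, along an edge of length $s_J$, into a component of mass greater than ℓ. That component is connected by edges of length at most $s_J$. Either it lies inside $N_J$, or a path leaving $N_J$ shows that $N_J$ has at least $2\ell$ sites. This gives (a).

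The diameter of $J$ is at most $2\ell s_J$, and that of $N_J$ is at most $6\ell s_J$. Hence every site of $J$ is within $10\ell s_J$ of every site of $N_{J_0}$. The same bound holds for earlier blocks, whose $s$-values are no larger. This gives (b).

For each point $j$,
$$\sum_Js_J^p\,u_{Jj}(1-u_{Jj})\le\sum_{v,v'}\bar x_{vj}\bar x_{v'j}\,d(v,v')^p\le2^p\sum_v\bar x_{vj}d(v,j)^p,$$
which gives (c). ∎

**Rounding.** Concatenate the lists and lay out consecutive half-open intervals of lengths $y_J$ on $[0,k)$. Draw θ uniformly from $[0,1)$, and let $T_J$ count the points of $\theta+\mathbb Z$ in the interval of $J$. Then $\sum_JT_J=k$, and $\Pr[T_J=T]=1-|T-y_J|$ for $T\in\{\lfloor y_J\rfloor,\lceil y_J\rceil\}$. Every prefix of every list has $\sum(T_J-y_J)<1$. There are at most $n$ distinct outcomes.

**Lemma 4.** *If each block $J$ opens $T_J$ centers at its sites, then every site of $J$ has a center within $R_J$.*

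*Proof.* A block that is not a root has, together with its predecessor, mass at least 1. One of the two therefore opens a center, which lies within $20\ell s_J$. If $J$ is a root, its nearest block $J'$ meets $N_J$, so $J'$ is not a root. Since $s_{J'}\le s_J$, there is a center within $(2\ell+1+20\ell)s_J\le R_J$. ∎

### 3.2 Local solutions

Fix a block $J$ and write $u=u_J$. Call a point $j$ *guarded* if its nearest site lies in $J$ and $12\delta_j<s_J$. By $(\ast)$, every configuration of $J$ opens a center within $8\delta_j$ of each guarded $j$.

A *local solution* for $(J,T)$ consists of integers $\nu_v\ge0$ summing to $T$ and vectors $z_v\ge0$, for $v\in J$. With $S=\{v:\nu_v>0\}$, we require:

- $z_v=0$ outside $S$, and $Z_j:=\sum_vz_{vj}\le1$ for all $j$;
- $z_v(X_a)\ge(1-\eta)\nu_vQ_a$ for all $v,a$;
- $d(j,S)\le24\delta_j$ for all guarded $j$.

Its *price* is $A(z)+V(S)$, where
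$$A(z)=\sum_{v,j}z_{vj}\big(d(v,j)^p+(1-u_j)R_J^p\big),\qquad V(S)=\sum_ju_j\min\{d(j,S),\,d(j,J)+R_J\}^p.$$
The first term penalizes the use of points that the relaxation sends elsewhere. The second bounds the cost of sending points to their nearest centers.

**Lemma 5.** *Let $T\in\{\lfloor y_J\rfloor,\lceil y_J\rceil\}$ and $\pi=1-|T-y_J|$. Some local solution for $(J,T)$ has price at most $8\cdot6^p\ell^3F_J/\pi$.*

*Proof.* If $y_J>\ell$, then $J=\{v\}$ and $y_J\ge(1-\eta)T$. Taking $\nu_v=T$ and $z_v=\bar x_v$ gives price at most $2F_J$. So assume $y_J\le\ell$, and hence $T\le\ell$.

The random configuration has $\mathbb EA=F_J$. To bound $V$, use $u_j\le Z_j+u_j(1-Z_j)$. Bound the minimum by its first entry on the part $Z_j$, and by its second entry on the other part. Since $\mathbb EZ_j=u_j$, this gives $\mathbb EV\le(1+2^{p-1})F_J$. The expected price is thus at most $F:=2^{p+1}F_J$.

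Let $N$ be the number of centers in the configuration, so $\mathbb EN=y_J$. Markov's inequality gives $\Pr[N\le T]\ge\pi/(2\ell)$. Some configuration $\sigma^-$ therefore has $N^-\le T$ centers and price at most $2\ell F/\pi$. If $T=0$ we are done.

Otherwise $\mathbb E[N\cdot\mathbb I(N\ge T)]\ge y_J-(T-1)\ge\pi$. Some configuration $\sigma^+$ therefore has $N^+\ge T$ centers and price at most $N^+F/\pi$.

*Case $N^+\le2\ell^3$.* For each site of $S^-$, select the nearest site of $S^+$. Keep exactly $T$ centers of $\sigma^+$, including one at every selected site, and keep $z_v^+$ at the sites that remain open. Then $d(j,S)\le2d(j,S^-)+d(j,S^+)$ for all $j$. The guarded points are served, and the price is at most $3^p(2\ell+2\ell^3)F/\pi$.

*Case $N^+>2\ell^3$.* Some site $v$ has $\nu_v^+\ge N^+/(2\ell)$. Start from the centers of $\sigma^-$ and the vectors $(1-\eta)z^-$. Add $T-N^-$ centers at $v$, together with the vector $\frac{T-N^-}{\nu_v^+}z_v^+$. The coefficient is at most $2\ell^2/N^+<\eta$, so no point is used more than once. This is a local solution of price at most $(2\ell+2\ell^2)F/\pi$. ∎

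Let Π be the total price of the outcome chosen by Algorithm 2. Averaging over θ and using Lemma 3(c),
$$\Pi\le16\cdot6^p\ell^3\sum_JF_J\le O(\ell)^p\,\ell^3B.\tag{3}$$

### 3.3 Fair assignment

Local solutions of different blocks may claim the same points. We resolve these conflicts with Lemma 2. Put $\Gamma=\Delta(1+\Delta K)$.

**Lemma 6.** *The chosen centers admit a fractional assignment that gives each center at least $(1-\varepsilon)Q_a$ of every group, and whose sum of $p$-th powers of distances is at most $\Pi+2^{p+1}(\Gamma^2\Pi+\Phi)$.*

*Proof.* **Initial allocation.** Give each block its own pool $(1-\eta)u_J$. For each $j$, multiply the entries $z_{vj}$ of its local solution by $(1-\eta)\min\{1,u_{Jj}/Z_j\}$, so that they fit in the pool. Let
$$\mu_J=\sum_j(Z_j-u_{Jj})^+\le\sum_jZ_j(1-u_{Jj}).$$
Then $\sum_J\mu_JR_J^p\le\Pi$. With $q_v=\nu_v$ and $Q'_a=(1-\eta)^2Q_a$, the deficit of $J$ is at most $\Delta\mu_J$.

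**Loans.** Call $J$ a *borrower* if $T_J>y_J$, and a *lender* otherwise. A lender offers $y_J-T_J$ units, each unit being the vector $(1-\eta)u_J/y_J$. The list with root $J_0$ also has one *reserve* unit, $\eta\sum_{v\in N_{J_0}}\bar x_v$.

Every unit contains at least $(1-\eta)Q_a$ of each group; for the reserve this is Lemma 3(a). The sets $N_{J_0}$ are disjoint, so the own pools and reserves together use each point at most once.

Scan each list in order. Since every prefix has $\sum(T_J-y_J)<1$, we can allot to each borrower $T_J-y_J$ units from the reserve and from *earlier* lenders. After these loans, each block's pool has at least $T_JQ'_a$ of every group.

**Repair.** Apply Lemma 2 to each borrower with its enlarged pool. Its gained mass is $g_J\le\Gamma\mu_J$. It uses its own pool first, so it actually draws at most $g_J$ from its loans. Return everything that was not drawn.

Suppose mass $b_J$ was drawn from lender $J$. Trimming its allocation to fit its remaining pool raises its deficit by at most $\Delta b_J$. Lemma 2 repairs it with $g_J\le\Gamma(\mu_J+b_J)$; nothing is needed if $T_J=0$. A lender precedes its borrowers and so has no larger $R_J$. Therefore
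$$\sum_Jg_JR_J^p\le\Gamma\Pi+\Gamma^2\Pi\le2\Gamma^2\Pi.$$

Divide the mass at each site equally among its centers. Each center gets at least $(1-2\eta)(1-\eta)^2Q_a\ge(1-\varepsilon)Q_a$. Send all unassigned mass to the nearest center.

**Cost.** Mass retained from the local solutions costs at most $\sum_JA$. By Lemma 4 and $\sum_Ju_{Jj}=1$, mass sent to nearest centers costs at most $\sum_JV$. Together these cost at most Π.

It remains to bound the gained mass. The pool of $J$ is dominated by $\sum_{v'}\beta_{Jv'}\bar x_{v'}$ for coefficients with $\sum_J\beta_{Jv'}\le2$. By Lemma 3(b), the sites $v'$ that occur are within $R_J$ of every site of $J$. Route the gained mass of $j$ through the nearest such site with $\bar x_{v'j}>0$. Its cost in block $J$ is at most
$$2^p\Big(g_JR_J^p+\sum_{v',j}\beta_{Jv'}\bar x_{v'j}d(v',j)^p\Big).$$
Summing over the blocks finishes the proof. ∎

### 3.4 Proof of Theorem 1

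**Quotas.** For the chosen centers, compute a cheapest fractional assignment with quotas $(1-\varepsilon)Q_a$. Round it iteratively, as in [3, 14]. Take an optimal vertex, fix its integral variables, and suppose $f>0$ variables remain. They involve at most $f/2$ point constraints. Each variable lies in at most Δ quota constraints, so fewer than $f/2$ of those contain more than $2\Delta$ of the variables.

A vertex needs $f$ independent tight constraints, so some quota constraint contains between 1 and $2\Delta$ of the variables. Drop it and repeat. The cost never increases, and each quota loses at most $2\Delta$. This proves part 1.

**Radii.** A guarded point has a center within $24\delta_j$. For any other point, the block $J$ of its nearest site has $s_J\le12\delta_j$. Lemma 4 then gives a center within $4\delta_j+R_J=O(\ell)\delta_j$. This proves part 2.

**Cost.** Let $d_{\min}$ and $d_{\max}$ be the least positive and the largest distance. The budgets are 0 and the numbers $2^id_{\min}^p$ up to $2nd_{\max}^p$. One of them satisfies $B^*\le B\le2B^*$. No cut removes the integer point of cost $B^*$, so this run returns a clustering. By (3) and Lemma 6,
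$$L_p\le O(\ell)\,(\ell^3\Delta^4K^2)^{1/p}\,\mathrm{OPT}.$$
Substituting $K$ proves part 3.

**Convergence.** Each $P_J$ is the convex hull of at most $(k+1)^{2\ell}$ explicit polytopes. One linear program of size $n^{O(\ell)}$ times the input size thus yields either the configurations or a separating inequality. That inequality can be taken from a basic dual solution, whose encoding length is bounded independently of the query. The ellipsoid method [10] therefore terminates in the stated time. A cheapest local solution is found by enumerating the counts $\nu_v$ and solving a linear program for $z$. ∎

## 4 HARDNESS RESULT

With three attributes, moving a point to fix one shortage can create two new ones. We now show that the resulting exponential loss is unavoidable.

**Theorem 2.** *Fix an integer $p\ge1$. The following hold for feasible instances in general metrics, with all $\delta_j=\infty$.*

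*(a) There are $c,\varepsilon_0>0$ such that, for every fixed $\Delta\ge3$ and $0<\varepsilon\le\varepsilon_0$, it is NP-hard to find an ε-fair clustering of cost at most $\Delta^{c/\varepsilon}\,\mathrm{OPT}$. This holds even if all positive quotas are at least $4\Delta/\varepsilon$.*

*(b) For every $\beta\in(0,1)$ there is $\beta'>0$ such that, for $\Delta=3$, it is NP-hard to find a clustering that misses each quota by at most $n^{1-\beta}$ and costs at most $n^{\beta'}\,\mathrm{OPT}$.*

We reduce from bounded three-dimensional matching. Petrank [16] showed that there are constants $B_0\ge1$ and $\gamma\in(0,1)$ for which the following is NP-hard. The input has $3\kappa$ elements and $N$ triples, with each element in at most $B_0$ triples. One must distinguish:

- **Yes:** some κ triples are disjoint.
- **No:** at most $(1-\gamma)\kappa$ triples are disjoint.

We may assume each element lies in a triple, so $\kappa\le N\le B_0\kappa$. If κ triples miss $m$ elements, deleting at most $m$ of them leaves a disjoint family. So in the No case any κ triples miss at least $\gamma\kappa$ elements.

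### 4.1 Construction

Each triple becomes a gadget. A gadget with all its centers open needs "packages" belonging to its three elements. A gadget that opens one center fewer can do without them.

Let $b=\Delta-1$. The parameters are integers $q\ge h\ge p$, with $h$ a multiple of $p$. Put $D=b^{h/p}$ and $H=2q+h$.

**Metric.** The gadget of a triple $g$ has four locations. Its *hub* $i$ has size $c_i=q+1$. For each $e\in g$ it has a *port* $i=(g,e)$ of size $c_i=q$. Set $k=4qN+\kappa$.

Two triples are adjacent if they intersect; let dist be the resulting graph distance. Locations within a gadget are at distance 1. Locations in gadgets $g\ne g'$ are at distance $D\cdot\min\{D,\operatorname{dist}(g,g')\}$. Two elements are *near* if they lie in triples with $\operatorname{dist}<D$.

**Root groups.** We use a bipartite graph whose vertex set Ω consists of *root groups*. Each element $e$ gets a matching $P_e$ with $r$ edges and vertex set $S_e\subseteq\Omega$, such that:

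$(\dagger)$ if $e\ne f$ are near, each edge of $P_e$ has at most one end in $S_f$.

Let $\theta=2r/|\Omega|$. We use one of two choices.

- *Disjoint edges.* Each element gets its own edge, so $r=1$ and $\theta=1/(3\kappa)$.
- *Hypercube.* Color the elements greedily with $t\ge2$ colors so that near elements differ. The number $t$ depends only on $B_0$ and $D$. Let $\Omega=\{0,1\}^t$. For $e$ of color $l$, let $S_e$ contain the strings whose coordinates other than $l$ have even sum, and let $P_e$ match them by flipping coordinate $l$. Flipping any other coordinate changes membership in $S_e$. Hence $(\dagger)$ holds, with $\theta=1/2$.

The second choice is a simple Ruzsa–Szemerédi graph with linear-size induced matchings (see [9]).

**Points.** Amounts and quotas are counted in *units* of $M$ points, where $M$ is a multiple of $kq(q+1)$. There are three kinds of points.

1. *Anchors.* One group has quota $\Lambda=\kappa rqb^{2h}$. Location $i$ holds $c_i\Lambda$ units of it.
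2. *Trees.* Each $a\in\Omega$ has quota 1 and is the root of its own tree, with levels $0,\dots,H$. A node at level $s<H$ has $b$ children if $s<h$ or $s\ge2q$, and one child otherwise. Every non-root node is a group with quota 4. A point of *type* $v$ belongs to the node $v$ and to its children. A port $(g,e)$ with $a\in S_e$ holds $4c_i$ units of each odd-level type of this tree. Every other location $i$ holds $4c_i$ units of each even-level type.
3. *Packages.* For each element $e$ and each edge of $P_e$, place $q$ units belonging to both ends of the edge at some port of $e$.

Every location $i$ holds exactly $4c_i$ units of each non-root tree group. Let $W_s$ be the number of nodes at level $s$ of a tree. Then $W_s\le b^h$ for $s\le2q$, $W_s\ge b^h$ for $s\ge h$, and $W_H=b^{2h}$.

These groups come from Δ attributes. Assign the two sides of Ω to attributes 1 and 2, and the anchor group to attribute 1. Assign the children of each node to distinct attributes other than that node's. Fill unused attributes of a point with a dummy value of quota 0.

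Dividing every kind of point equally among the $k$ clusters meets all quotas. For a root group, the hubs alone hold $4(q+1)N\ge k$ units. So the instance is feasible, and $\tau_a=Q_a/n_a\le1/k$.

### 4.2 The gap

**Lemma 7.** *In the Yes case, $\mathrm{OPT}^p\le15B_0\,\kappa rq^2Mb^h$.*

*Proof.* In the gadgets of κ disjoint triples, open $c_i$ centers at each location. Send the packages of each element to its port in these gadgets. They travel at most $D$, at total cost at most $3\kappa rqMb^h$. These gadgets now meet all quotas.

In every other gadget, open $q$ centers at each location. For each port $(g,e)$, each $a\in S_e$ and each level-$s$ type of the tree of $a$, move $(q-\lceil s/2\rceil)^+$ units. Move them from hub to port if $s$ is even, and from port to hub if $s$ is odd.

The port receives $q$ units of $a$, and the hub keeps at least $q+4$. Non-root groups at even levels see no net change. In a group at an odd level, each port gains at most one unit and loses nothing. The hub thus loses at most three of its four spare units. All quotas hold.

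Only levels below $2q$ move, each over distance 1. The cost is at most $N\cdot6r\cdot2q\cdot qMb^h$. Finally, divide the points at each location equally among its centers. ∎

**Lemma 8.** *Let $\xi=\gamma\theta/(2000B_0)$, and suppose $h\le\xi q$ and $\varepsilon q\le\xi$. In the No case, every ε-fair clustering has $L_p^p\ge2^{-p}\gamma\kappa rqMb^{2h}/10$.*

*Proof.* Move every center to its nearest location, which at most doubles $L_p$. Write the resulting sum of $p$-th powers as $ZMb^{2h}$. We show that $Z\ge\gamma\kappa rq/10$.

Let $\nu_i$ count the centers at $i$. If some $\nu_i>c_i$, that location must import at least $\Lambda/2$ anchor units, and we are done. Otherwise $\sum_i(c_i-\nu_i)=N-\kappa$ shows that at least κ gadgets have $\nu_i=c_i$ at all four locations. Fix κ of them, and let $I$ be their set of locations.

*The trees deliver little.* Consider the level-$s$ types of the tree of $a$. Let $f_{ais}$ be the number of their units assigned to $i$, minus the number located at $i$, divided by $W_s$. For $s\ge1$, averaging the constraints of the level-$s$ groups gives
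$$w_{ais}:=f_{ai,s-1}+f_{ais}\ge-4(c_i-\nu_i)-4\varepsilon c_i.\tag{4}$$
An alternating sum gives $|f_{ai0}|\le\sum_{s=1}^H|w_{ais}|+|f_{aiH}|$. We bound three parts of this expression.

- For $s\le h$, the sum of $w_{ais}$ over all locations is zero. By (4), $\sum_i|w_{ais}|\le16N$.
- For $s>h$, (4) gives $\sum_{i\in I}|w_{ais}|\le\sum_{i\in I}w_{ais}+40\varepsilon q\kappa$. A unit assigned outside its gadget costs at least $Mb^h$, so there are at most $Zb^h$ such units. Each contributes at most $b^{-h}$ to each of two levels. Hence $\sum_a\sum_{s>h}\sum_{i\in I}w_{ais}\le2Z$.
- At most $Zb^{2h}$ units leave their location. Since $W_H=b^{2h}$, we get $\sum_{a,i}|f_{aiH}|\le2Z$.

Using $|\Omega|N\le2rB_0\kappa/\theta$ and $H\le3q$,
$$\sum_a\sum_{i\in I}|f_{ai0}|\le|\Omega|N(16h+40\varepsilon qH)+4Z\le\frac{\gamma\kappa rq}4+4Z.\tag{5}$$

*The packages do not suffice.* A package unit assigned to a port $(g,e)\in I$ scores one for each of its two groups that lies in $S_e$. That port needs $(1-\varepsilon)q$ units of each $a\in S_e$, and the tree supplies only $f_{ai0}$ of them. By (5), the total score is at least
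$$6(1-\varepsilon)\kappa rq-\frac{\gamma\kappa rq}4-4Z.$$

There are $3\kappa rq$ package units. At least $\gamma\kappa rq$ of them belong to elements missed by the κ fixed triples. By $(\dagger)$, such a unit scores two only if it travels distance $D^2$, at cost $Mb^{2h}$. At most $Z$ units do so. The total score is therefore at most $6\kappa rq-\gamma\kappa rq+Z$.

Since $6\varepsilon\le\gamma/4$, the two bounds give $5Z\ge\gamma\kappa rq/2$. ∎

**Proof of Theorem 2.** By Lemmas 7 and 8, an algorithm that finds ε-fair clusterings with ratio below
$$G=\frac12\Big(\frac{\gamma\,b^h}{150B_0\,q}\Big)^{1/p}$$
distinguishes the two cases.

(a) Use the hypercube, so that ξ is a constant. Take $q=\lfloor\xi/\varepsilon\rfloor$, $h=p\lfloor\xi q/p\rfloor$ and $M=\lceil4\Delta/\varepsilon\rceil kq(q+1)$. For small ε we have $h=\Theta(1/\varepsilon)$. Since $b\ge\sqrt\Delta$, it follows that $G>\Delta^{c/\varepsilon}$ for some $c>0$ depending only on $p$. For fixed ε and Δ, the number of groups is constant and the instance has polynomial size.

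(b) Use disjoint edges and $b=2$. Take $h=p\lceil3\log_2\kappa\rceil$, $q=\lceil h/\xi\rceil$ and $\varepsilon=\xi/q$. Then $q=O(\kappa\log\kappa)$, so $G>\kappa^{1/p}$ for large κ. For a constant $c_1$ we have $n\le M\kappa^{c_1}$ and $\varepsilon\ge\kappa^{-c_1}$.

Take $M=kq(q+1)\kappa^{\lceil2c_1/\beta\rceil}$. Then $n^{1-\beta}\le M^{1-\beta}\kappa^{c_1}\le\varepsilon M$. Every positive quota is at least $M$, so a clustering that misses each quota by at most $n^{1-\beta}$ is ε-fair. Finally, $n$ is polynomial in κ, so $G>n^{\beta'}$ for some $\beta'>0$. ∎

## 5 DISCUSSION

We have shown that τ-ratio fairness extends to multiple attributes and combines with approximate individual fairness, once quotas may be missed by a small fraction. Fix $p$, $\Delta\ge3$ and a small ε, and suppose positive quotas are at least $4\Delta/\varepsilon$. Then the best polynomial-time ratio for ε-fair clustering in general metrics is $\Delta^{\Theta(1/\varepsilon)}$, unless P = NP. For two attributes, a ratio polynomial in $1/\varepsilon$ suffices.

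Some questions remain. We prove no lower bound for two attributes, and our hard instances use many groups and a general metric. Our guarantee bounds group counts only from below, so it does not by itself give near-optimal `Balance`. Adding upper quotas, and reducing the individual fairness factor to an absolute constant, are natural next steps.
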